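# Optimal Convergence Rates for Shapley Value Approximation in Strongly Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley values of training data are usually estimated by retraining on random coalitions, with an error that decays as the inverse square root of the number of trainings. Watson et al. (2023) used the stability of strongly convex learning to reduce the required sample sizes, and proposed the δ-Shapley value, which uses only medium-sized coalitions. We determine how far their approach can be improved. For Lipschitz, strongly convex losses, $\Theta(n/\varepsilon)$ utility evaluations are necessary and sufficient to estimate all $n$ δ-Shapley values to root mean square error $\varepsilon$, relative to their natural scale. This holds over a polynomial range of $\varepsilon$ and is a quadratic improvement on the Monte Carlo cost $n/\varepsilon^2$. For the Shapley value, the optimal error with $q\le n$ evaluations per point has order $(\log n/q+1/\sqrt q)/n$. The upper bounds need no smoothness and no bound on the dimension. The lower bounds apply to all adaptive randomized algorithms, and already hold for smooth, well-conditioned losses.

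## 1 Introduction

Data valuation assigns each training point a share of the credit for a model. The Shapley value does so by averaging marginal contributions over subsets of the data, called coalitions (Ghorbani and Zou 2019; Jia et al. 2019). Evaluating one coalition costs one training run, so the number of evaluations is a basic measure of cost.

Watson et al. (2023) observed that stability helps. For an $L$-Lipschitz, $\lambda$-strongly convex loss, one point changes the utility of a coalition of size $k$ by at most $\gamma/k$, where $\gamma=L^2/\lambda$. Their Theorem 2 deduces that $O(\gamma^2a^{-2}k^{-2}\log(n/b))$ samples of each size $k$ give error $a$ with probability $1-b$. The factor $a^{-2}$ comes from Monte Carlo sampling. We ask whether it is necessary when a whole dataset is valued.

**Our Contributions.** We find the optimal error for a budget of $nq$ evaluations, up to constant factors.

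| Value | Scale of the values | Monte Carlo bound | Optimal error | Range |
|---|---|---|---|---|
| δ-Shapley | $\dfrac{\gamma}{n}$ | $\dfrac{\gamma}{n\sqrt q}$ | $\dfrac{\gamma}{nq}$ | $q\le n^{1/100}$ |
| Shapley | $\dfrac{\gamma\log n}{n}$ | $\dfrac{\gamma\log n}{n\sqrt q}$ | $\dfrac{\gamma}{n}\left(\dfrac{\log n}{q}+\dfrac1{\sqrt q}\right)$ | $q\le n$ |

The upper bounds use a consequence of strong convexity that stability does not capture. After some averaging, vectors of marginal contributions lie near one fixed ellipsoid with few long axes. Our algorithm learns these axes from utility values alone. It then compares coalitions that nearly agree along them, which removes most of the variance.

For the lower bounds, we show that every Lipschitz function of a coalition's mean feature vector is, up to scale, the test utility of a smooth, strongly convex learner. We then hide independent information at different coalition sizes.

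The results also separate the two valuations. At error $\varepsilon\gamma/n$, δ-Shapley costs $\Theta(n/\varepsilon)$ evaluations, while Shapley costs $\Theta(n\log n/\varepsilon+n/\varepsilon^2)$. The quadratic term is forced by the very small coalitions that δ-Shapley discards.

## 2 Technical Background

### 2.1 The Shapley value

Index the training set by $D=\{1,\dots,n\}$. For a utility $v$, write $v_j(S)=v(S\cup j)-v(S)$. The contribution of $j$ at *layer* $k$, written $\phi_j^k$, is the average of $v_j(S)$ over the $k$-subsets $S$ of $D\setminus j$. Let $\phi^k\in\mathbb R^n$ collect these numbers. The Shapley and δ-Shapley vectors are
$$\varphi=\frac1n\sum_{k=1}^{n-1}\phi^k,\qquad \varphi^\delta=\frac1{B_U-B_L+1}\sum_{k=B_L}^{B_U}\phi^k .$$
Like Watson et al., we omit layer $0$. If $v(\emptyset)$ is prescribed, $n$ further evaluations give that layer exactly. We normalize $\varphi^\delta$ as in their experiments, which use the bands $[n/3,2n/3]$ and $[n/5,3n/10]$.

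### 2.2 Machine learning

An *instance* consists of a closed convex subset $\mathcal H$ of a Hilbert space, a training set, a test set and a loss $\ell$. Every $\ell(\cdot,z)$ is $L$-Lipschitz and $\lambda$-strongly convex on $\mathcal H$. For nonempty $S$, the model $w_S$ minimizes the average loss on $S$, and $v(S)$ is minus its average test loss.

Rescaling the parameters and the loss reduces any instance to $L=\lambda=1$ and divides $v$ by $\gamma=L^2/\lambda$.

### 2.3 Approximation from utility queries

An algorithm knows $n$, $L$ and $\lambda$, and accesses the instance only by querying exact values $v(S)$. It may be randomized and adaptive. Only queries are counted.

We write $|\cdot|$ for Euclidean and Hilbert norms. For vectors indexed by data points, $\langle f,f'\rangle$ is the *average* of $f(j)f'(j)$, and $\|f\|^2=\langle f,f\rangle$. The *error* of an estimate $\hat f$ of $f$ is $(\mathbb E\|\hat f-f\|^2)^{1/2}$. The *optimal error* for a budget is the infimum over algorithms of the worst error over instances.

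Consider a target $\sum_kp_k\phi^k$ with $p_k\ge0$, and put $\Lambda=\sum_kp_k/k$. *Layer sampling* draws $k$ with probability $p_k/(k\Lambda)$, draws a uniform $k$-subset $S$ of $D\setminus j$, and returns $\Lambda k\,v_j(S)$. This estimate is unbiased, and stability bounds it by $\gamma\Lambda$. Averaging $q$ samples per point gives error at most $\gamma\Lambda/\sqrt q$, which is the Monte Carlo column above.

## 3 Approximation Algorithm for Strongly Convex Optimization

The algorithm has an integer parameter $d$ and uses
$$N=d^{11},\qquad s_0=d^9,\qquad \kappa=d^4,\qquad C_1=2^{11}.$$
It splits $D$ uniformly at random into groups of prescribed sizes between $d^{45}$ and $2d^{45}$, and treats each group separately. Fix a group $G$ of size $m$.

**Features.** The algorithm keeps features $a_1,\dots,a_d$ in the convex set $\mathcal K$ of mean-zero vectors in $[-4,4]^G$. Write
$$y_j=(a_1(j),\dots,a_d(j)),\qquad A\theta=\sum_t\theta_ta_t,\qquad A^*f=(\langle a_t,f\rangle)_{t\le d}.$$

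**Trials.** A trial draws a layer $k$ with probability $p_k/(k\Lambda)$ and a uniform set $S_0\subseteq D\setminus G$ of size $k-N+1$. It also draws a list $J=(J_1,\dots,J_N)$ of independent uniform points of $G$ and a standard Gaussian $\xi\in\mathbb R^d$. Put
$$Z=\sum_{r=1}^Ny_{J_r}+\kappa\xi,\qquad g(T)=\frac k\gamma\bigl(v(S_0\cup T)-v(S_0)\bigr),$$
where a list $T$ is treated as a set inside $v$.

The *context at scale* $s$ is $\mathcal F_s=(k,S_0,Z,J_{s+1},\dots,J_N)$. Let $\nu_s$ be the conditional law of $J$ given $\mathcal F_s$. Its weights are proportional to $\exp(-|Z-\sum_r y_{J_r}|^2/2\kappa^2)$, so sampling from it needs no queries. Two lists drawn from $\nu_s$ have nearly the same feature sums.

Define $c_s(J)\in\mathbb R^G$ by $c_s(J)(j)=\frac ms\#\{r\le s:J_r=j\}$. Let $J_{-1}=(J_2,\dots,J_N)$, let $e_j$ be the indicator vector of $j$, and let $\mathcal D$ be the event that the entries of $J$ are distinct.

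> **Algorithm 1: Values of the points in a group $G$.**
>
> 1. Set all features to zero.
> 2. For $t=1,\dots,d$:
>    - Draw $s\in\{s_0+1,\dots,N\}$ with probability proportional to $s^{-1/2}$. Draw a trial and keep its context $\mathcal F_s$.
>    - Let $\hat W$ be the average of $(g(J)-g(J'))\,c_s(J)$ over $C_1m$ independent pairs $(J,J')\sim\nu_s\otimes\nu_s$.
>    - Set $a_t$ to the point of $\mathcal K$ nearest to $(I+s\kappa^{-2}AA^*)\hat W$.
> 3. Draw $md$ new trials. In each, draw a further list $J'\sim\nu_N$ and form
> $$\begin{aligned}U={}&(g(J)-g(J'))\,c_N(J)+g(J')\,\mathbb E[c_N(J)\mid\mathcal F_N]-g(J_{-1})\mathbf 1\\&+m\,(g(J)-g(J_{-1}))\left(\frac{1_{\mathcal D}}{\Pr(\mathcal D)}-1\right)e_{J_1}.\end{aligned}$$
> 4. Return $\gamma\Lambda$ times the average of the vectors $U$.

**Theorem 1.** *Let $d$ exceed an absolute constant. Suppose that $p_k=0$ unless $d^{100}\le k\le n-d^{100}$. On every instance, Algorithm 1 applied to all groups makes $O(nd)$ queries and returns an unbiased estimate of $\sum_kp_k\phi^k$ with error $O(\gamma\Lambda/d)$.*

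The main difficulty is that each feature is learned from only $O(1)$ queries per point, so it is noisy. We show that its squared error is a small fraction of the variance that the current features leave unexplained. The noise therefore shrinks as the features improve. The random choice of $s$ ensures that a constant fraction of the remaining variance is linear in the points, and hence can be learned.

## 4 Lower Bounds for Strongly Convex Optimization

A lower bound for abstract games need not apply to learning. We therefore begin with a supply of games that learners realize exactly. For vectors $z_1,\dots,z_n$, let $\bar z_S$ be their mean over $S$.

**Theorem 2.** *Let $z_1,\dots,z_n$ lie in a Euclidean unit ball. Suppose that $|v_0(S)-v_0(T)|\le|\bar z_S-\bar z_T|$ for all nonempty $S,T$. For any $L,\lambda>0$, there is an instance with a $6\lambda$-smooth loss and one test point whose utility is $\gamma v_0/432$.*

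We apply this to a game that divides a band of layers into $4q$ cells. Each cell depends on its own hidden vector in $\mathbb R^n$, and a query reveals at most one linear measurement of one hidden vector.

**Theorem 3.** *Fix $H_0>0$. Let $n>10^4$, let $1\le B_L<B_U<n$, and suppose that $H=\ln(B_U/B_L)\ge H_0$. Let $q$ be a positive integer with $16q\le B_LH$, and let $p_k=1$ for $B_L\le k\le B_U$. Every algorithm that estimates $\sum_kp_k\phi^k$ with at most $nq$ queries has error at least $c\gamma H/q$ on some instance with a $6\lambda$-smooth loss. The constant $c>0$ depends only on $H_0$.*

## 5 Optimal Rates for δ-Shapley and Shapley

For a band of medium-sized coalitions, the two bounds meet.

**Theorem 4.** *Fix $0<\alpha_1<\alpha_2<1$, and let $B_L=\lceil\alpha_1n\rceil$ and $B_U=\lfloor\alpha_2n\rfloor$. For large $n$ and integers $1\le q\le n^{1/100}$, the optimal error for $\varphi^\delta$ with $nq$ queries is*
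$$\Theta\left(\frac{\gamma}{nq}\right),$$
*with constants depending only on $\alpha_1$ and $\alpha_2$.*

The Shapley value also includes layers of constant size. Theorem 2 allows essentially arbitrary utilities there, so a Monte Carlo term remains.

**Theorem 5.** *For large $n$ and integers $1\le q\le n$, the optimal error for $\varphi$ with $nq$ queries is*
$$\Theta\left(\frac\gamma n\left(\frac{\log n}{q}+\frac1{\sqrt q}\right)\right).$$

For example, error $\gamma/n$ takes $\Theta(n\log n)$ evaluations. The layer sampling bound reaches this error with $n\log^2n$.

## 6 Related Work

Permutation sampling and stratified sampling were analyzed by Castro et al. (2009) and Maleki et al. (2013). Jia et al. (2019) used uniform stability (Bousquet and Elisseeff 2002) to bound differences between Shapley values. Watson et al. (2023), the closest work to ours, turned stability into sample sizes for each layer.

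For general bounded utilities, Li, Yu and Low (2026) achieve Euclidean error $\varepsilon$ with $O(n/\varepsilon^2)$ queries. The $n/\varepsilon$ term in the bound of Musco and Witter (2025) concerns *squared* error. Both guarantees thus have the Monte Carlo dependence on the budget. The lower bounds of Uribarri and Matakos (2026) concern exact computation and deterministic rules.

Tamine et al. (2026) identify a leading term of order $\log n/n$ when the utility is a smooth function of a mean embedding. Mao and Liu (2026) approximate Data Shapley using derivatives with respect to training weights. Methods that inspect models or derivatives fall outside our query model.

Several ideas in the proofs have earlier sources.

- Removing a learned low-rank part before sampling gives the quadratic gain of Hutch++ for trace estimation (Meyer et al. 2021). That method uses exact matrix-vector products, whereas we observe scalar values of a nonlinear set function.
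- Choromanski et al. (2019) learn gradient subspaces from function values. Matching feature sums is the idea of balanced sampling (Deville and Tillé 2004).
- Conditioning on a noisy linear observation is familiar from stochastic localization (El Alaoui and Montanari 2022).
- Lemma 1(c) follows the stability argument of Shalev-Shwartz et al. (2010).
- The lower bounds use the interpolation theorem of Taylor, Hendrickx and Glineur (2017), Bakhvalov's (1959) averaging method, the integration by parts behind the van Trees inequality (Gill and Levit 1995), and the regrouping by coalition size of Kolpaczki et al. (2024).

## 7 Conclusion

Strong convexity improves the rate at which data values can be estimated, and Theorems 4 and 5 give the exact extent of the improvement. The results are asymptotic, and the error is averaged over the data points. We have not optimized the exponent $1/100$, and we do not claim that sampling from $\nu_s$ is computationally efficient. It remains open whether a practical algorithm attains these rates, and whether they extend to models trained by stochastic gradient descent.

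## Appendix

### Proof of Theorem 1

Take $L=\lambda=\gamma=1$. All implied constants are absolute. The first lemma strengthens stability by showing that the effects of several added points can cancel.

**Lemma 1.** *There are vectors $x_j$ with $|x_j|\le2$ and $\sum_{j\in D}x_j=0$, and functions $\Gamma_j\ge0$ on $\mathcal H$, with the following properties for nonempty $S$.*

*(a) For $j\notin S$, $|v_j(S)|\le1/|S|$.*

*(b) For $T$ disjoint from $S$,*
$$|v(S\cup T)-v(S)|\le\frac1{|S|}\Bigl|\sum_{j\in T}x_j\Bigr|+\Bigl(\frac1{|S|}\sum_{j\in T}\Gamma_j(w_S)\Bigr)^{1/2}.$$

*(c) If $S$ is a uniform $k$-subset of $D$ and $j$ is uniform outside $S$, then $\mathbb E\,\Gamma_j(w_S)\le5/k$.*

*Proof.* Let $\ell_j$ be the loss of point $j$. It extends to the convex, 1-Lipschitz function $\inf_{u\in\mathcal H}(\ell_j(u)+|w-u|)$ on the whole space. Optimality of $w_D$ gives subgradients $g_j$ at $w_D$, of norm at most 1, whose mean $\bar g$ satisfies $\bar g\cdot(w-w_D)\ge0$ on $\mathcal H$. Set
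$$x_j=g_j-\bar g,\qquad \Gamma_j(w)=\ell_j(w)-\ell_j(w_D)-x_j\cdot(w-w_D).$$
Then $\Gamma_j$ is nonnegative and 3-Lipschitz on $\mathcal H$.

Put $\Delta=w_{S\cup T}-w_S$. Adding the strong convexity inequalities at the two minimizers gives
$$|S||\Delta|^2\le\sum_{j\in T}\bigl(\ell_j(w_S)-\ell_j(w_{S\cup T})\bigr)\le\Bigl|\sum_{j\in T}x_j\Bigr||\Delta|+\sum_{j\in T}\Gamma_j(w_S).$$
For $|T|=1$, the first inequality gives $|\Delta|\le1/|S|$. The test loss is 1-Lipschitz, so (a) follows. Solving the quadratic inequality for $|\Delta|$ gives (b).

For (c), let $S'=S\cup j$. Then $\Gamma_j(w_S)\le\Gamma_j(w_{S'})+3/k$, and $j$ is uniform in $S'$. With $u=w_{S'}-w_D$, strong convexity gives
$$\frac1{|S'|}\sum_{i\in S'}\Gamma_i(w_{S'})\le-\tfrac12|u|^2+|\bar x_{S'}||u|\le\tfrac12|\bar x_{S'}|^2.$$
Since the $x_i$ sum to zero, $\mathbb E|\bar x_{S'}|^2\le4/(k+1)$. ∎

Every coalition in a trial has at least $k/2$ points. Hence appending an entry to a list changes $g$ by at most 2, replacing an entry changes it by at most 4, and $|g|\le2N$. The $y_j$ have mean zero and norm at most $4\sqrt d$.

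For a given group and given features, define
$$V(s)=\mathbb E\operatorname{Var}(g(J)\mid\mathcal F_s).$$
This is nondecreasing in $s$. The Efron–Stein inequality, applied without conditioning on $Z$, gives $V(s)\le8s$. Our goal is to show that the learned features reduce $V(N)$ to $O(N/d)$.

Fix $s>s_0$ and write $\nu=\nu_s$. Under $\nu$, we regard $\xi=(Z-\sum_ry_{J_r})/\kappa$ as a function of $J$. From now on, an unconditioned $\mathbb E$ also averages over the group and all earlier rounds.

Call a context *regular* if $\mathbb E_\nu e^{|\xi|^2/4}\le e^d$. Since $\mathbb Ee^{|\xi|^2/4}=2^{d/2}$, a context is irregular with probability at most $e^{-d/2}$. Every quantity that we average over irregular contexts below is bounded by a fixed polynomial in $d$. Those contexts therefore contribute $O(1/d)$.

The next lemma shows that the conditioning barely affects a single entry. Define
$$\rho_j=m\,\nu(J_1=j\mid J_{-1}),\qquad \zeta=\frac{8\sqrt d\,(1+|\xi|)}{\kappa},\qquad \eta=\zeta e^{2\zeta}.$$

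**Lemma 2.** *For every $j\in G$,*
$$|\rho_j^{\pm1}-1|\le2\eta,\qquad \rho_j=1+\xi\cdot y_j/\kappa+O(\eta^2).$$
*In a regular context, $(\mathbb E_\nu\eta^4)^{1/4}=O(d^{-3})$ and $\bar\rho_j:=m\,\nu(J_1=j)\in[1/2,2]$.*

*Proof.* We have $\rho_j=e^{l_j}/(m^{-1}\sum_ie^{l_i})$, where
$$l_j=\frac{\xi\cdot y_j}{\kappa}-\frac{|y_j-y_{J_1}|^2}{2\kappa^2}.$$
Here $|l_j|\le\zeta$, and the second term is $O(\zeta^2)$. Thus $|\ln\rho_j|\le2\zeta$. The $y_j$ have mean zero, so Jensen's inequality and Hoeffding's lemma give $\ln(m^{-1}\sum_ie^{l_i})=O(\zeta^2)$. Exponentiating proves both pointwise claims.

In a regular context, $\nu(|\xi|>u)\le e^{d-u^2/4}$. Hence $|\xi|/\sqrt d$ is sub-Gaussian with an absolute constant. Since $d/\kappa=d^{-3}$, the moment bound follows. Finally, $\bar\rho_j=\mathbb E_\nu\rho_j=1+O(d^{-3})$. ∎

We now identify what a learning round estimates. Put $h(J)=g(J)-\mathbb E_\nu g$ and
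$$W(j)=m\,\mathbb E_\nu[h\,1_{J_1=j}],\qquad Y^\circ(j)=\mathbb E_\nu h(j,J_{-1}),\qquad P=I+s\kappa^{-2}AA^*.$$
By symmetry in the first $s$ entries, $\hat W$ has conditional mean $W$. Let $Y$ be $Y^\circ$ minus its average over $G$, so that $Y\in\mathcal K$. Define also the norm
$$r(f)=\min_\theta\bigl(\|f-A\theta\|^2+|\theta|^2/d\bigr)^{1/2}\le\|f\|.$$
It measures the part of $f$ that the features do not explain.

**Lemma 3.** *We have $\mathbb E\|PW-Y\|^2=O(1/d)$ and*
$$\mathbb E[V(s)-V(s-1)]\le4\,\mathbb E\,r(Y)^2+O(1/d).$$

*Proof.* We have $W(j)=\mathbb E_\nu[\rho_j\,h(j,J_{-1})]$ and $|h(j,J_{-1})-h(J)|\le4$. Lemma 2 therefore gives
$$W(j)=Y^\circ(j)+\kappa^{-1}\,\mathbb E_\nu[h\xi]\cdot y_j+O\bigl(\mathbb E_\nu[\eta+\eta^2|h|]\bigr).$$
Since $\mathbb E_\nu h=0$, symmetry gives
$$\mathbb E_\nu[h\xi]=-\frac s\kappa\,\mathbb E_\nu[h\,y_{J_1}]=-\frac s\kappa A^*W.$$
In a regular context, Cauchy–Schwarz now yields
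$$\|PW-Y^\circ\|^2=O\bigl(d^{-6}+d^{-12}\operatorname{Var}_\nu g\bigr).$$
The vector $PW$ has mean zero, so centering $Y^\circ$ can only decrease the left side. The first claim follows from $V(s)\le8d^{11}$.

By the law of total variance and symmetry, $V(s)-V(s-1)$ is the average over contexts of
$$\operatorname{Var}_\nu\bigl(\mathbb E_\nu[g\mid J_1]\bigr)=\frac1m\sum_j\frac{W(j)^2}{\bar\rho_j}.$$
In a regular context this is at most $2\|W\|^2$. Since $P\succeq I$, we have $\|W\|\le\|P^{-1}Y\|+\|PW-Y\|$. Since also $\kappa^2/s\le1/d$,
$$\|P^{-1}Y\|^2\le\langle Y,P^{-1}Y\rangle=\min_\theta\Bigl(\|Y-A\theta\|^2+\frac{\kappa^2}{s}|\theta|^2\Bigr)\le r(Y)^2.$$
This proves the second claim. ∎

Next we locate $Y$ near a fixed ellipsoid. Define $(Xu)(j)=(x_j-\bar x_G)\cdot u$ for $j\in G$. The operator $X$ is unknown to the algorithm and is the same in all rounds. It satisfies $\operatorname{tr}(XX^*)\le4$.

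**Lemma 4.** *There is a random vector $u$ with $|u|\le2$ and $\mathbb E\|Y-Xu\|^2=O(1/d)$.*

*Proof.* Fix a regular context and a mean-zero $f\in[-1,1]^G$. Let $K_f$ be the Markov kernel that picks a uniform position in $\{1,\dots,s\}$ and replaces its entry by a draw from $(1+f)/m$. We compare one step of this kernel with $\tau=d^2$ steps.

*One step barely changes $\nu$.* The density of $\nu K_f$ with respect to $\nu$ is
$$\frac1s\sum_{r\le s}\frac{1+f(J_r)}{m\,\nu(J_r\mid\text{the other entries})}.$$
Put $\sigma^2=\mathbb E_\nu(\sum_{r\le s}f(J_r))^2$. By Lemma 2, the $\ell_1$ distance between $\nu K_f$ and $\nu$ is at most $\sigma/s+O(d^{-3})$. The same lemma gives $|\mathbb E_\nu[f(J_1)\mid J_{-1}]|\le2\eta$, so
$$\sigma^2=s\,\mathbb E_\nu\Bigl[f(J_1)\sum_{r\le s}f(J_r)\Bigr]\le s+O(sd^{-3})(\sigma+1).$$
Thus $\sigma/s=O(s^{-1/2}+d^{-3})=O(d^{-3})$. Markov kernels contract $\ell_1$ distance, so $\nu K_f^i$ is within $O(id^{-3})$ of $\nu$.

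Run the chain from $J^0\sim\nu$ to $J^\tau$. We have $|K_fg-g|\le4$ and $\mathbb E_\nu[K_fg-g]=\langle1+f,Y^\circ\rangle$. Summing the expected increments gives
$$|\langle1+f,Y^\circ\rangle|\le\frac1\tau\,\mathbb E\bigl[|g(J^\tau)-g(J^0)|\bigm|\mathcal F_s\bigr]+O(1/d).\tag{1}$$
Here and below, conditioning on $\mathcal F_s$ includes the group and the features.

*Many steps have a controlled effect.* Let $\mathcal I$ be the set of positions that the chain touches. Let $S$ consist of $S_0$ and the entries at all other positions. Put
$$b_j=k\,\Gamma_j(w_S)1_{j\notin S},\qquad b=\mathbb E\Bigl[\frac1m\sum_{j\in G}b_j\Bigm|\mathcal F_s\Bigr].$$
The joint law of $J^0$, $\mathcal I$ and $S$ does not depend on $f$.

Given $\mathcal I$ and $J^0$, the new entries at $\mathcal I$ are independent with law $(1+f)/m\le2/m$. They are distinct and outside $S$, except with probability at most $2\tau N/m$. The sum of their vectors $x_j$ has expected norm at most $\tau|\bar x_G+X^*f|+2\sqrt\tau$. Lemma 1(b) and Jensen's inequality give
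$$\frac1\tau\,\mathbb E\bigl[|g(J^\tau)-g(S)|\bigm|\mathcal F_s\bigr]\le2|X^*f|+2|\bar x_G|+\frac{4+2\sqrt b}{d}+\frac{4\tau N}{m}.\tag{2}$$

Since $G$ is uniform, $\mathbb E|\bar x_G|\le2/\sqrt m$. Now let $j$ be uniform in $G$. After averaging over $Z$ and $G$, the law of $(S,j)$ given $k$ is invariant under permutations of $D$. Lemma 1(c) therefore gives $\mathbb Eb\le10$. So the last three terms of (2) have mean $O(1/d)$.

The old entries at $\mathcal I$ are handled similarly. When we do not condition on $Z$, they are independent and uniform in $G$, and independent of $S$ given $G$ and $\mathcal I$. The same calculation with $f=0$ gives $\tau^{-1}\mathbb E|g(J^0)-g(S)|=O(1/d)$.

*Conclusion.* Apply (1) and (2) to $f$ and $-f$, and subtract. We obtain a random variable $\Delta\ge0$, not depending on $f$, with $\mathbb E\Delta=O(1/d)$. In every regular context it satisfies
$$\langle f,Y\rangle\le2|X^*f|+\Delta\quad\text{for all mean-zero }f\in[-1,1]^G.\tag{3}$$
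Let $Xu$ be the point of $\{Xu':|u'|\le2\}$ nearest to $Y$, and put $e=Y-Xu$. Optimality of the projection gives $\langle e,Xu\rangle=2|X^*e|$. The vector $e$ has mean zero and entries in $[-12,12]$. Taking $f=e/12$ in (3) gives
$$\|e\|^2=\langle e,Y\rangle-2|X^*e|\le12\Delta .$$
Taking expectations proves the lemma. ∎

We can now analyze all the learning rounds together.

**Lemma 5.** *The final features satisfy $\mathbb EV(N)=O(N/d)$.*

*Proof.* A subscript $t$ refers to round $t$, before $a_t$ is set. Let $I_t=\mathbb E[V_t(s)-V_t(s-1)]$, where $s$ is now the algorithm's random scale.

*The choice of scale.* The normalizing sum $\sum_{s_0<s\le N}s^{-1/2}$ lies in $[\sqrt N/2,2\sqrt N]$. Write $V_t(s)$ as $V_t(s_0)\le 8s_0$ plus its subsequent increments. Using
$$\sum_{s>s_0}s^{-3/2}\le2s_0^{-1/2},\qquad \sum_{s\ge i}s^{-3/2}\le3i^{-1/2},$$
we obtain the Hardy-type inequality
$$\mathbb E[V_t(s)/s]\le3I_t+32/d.\tag{4}$$
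Each allowed scale has probability at least $1/(2N)$, so also
$$\mathbb EV_t(N)/N\le2I_t+8/d^2.\tag{5}$$

*The noise in a feature.* We have $\|c_s(J)\|^2=m/s$ on $\mathcal D$, and $\|c_s(J)\|^2\le m$ always. Since $\Pr(\mathcal D^c)\le N^2/m$, for fixed $s$ and fixed features we have
$$\mathbb E\bigl\|(g(J)-g(J'))c_s(J)\bigr\|^2\le2mV(s)/s+16N^4.\tag{6}$$
As $N^4/m\le1/d$, it follows that
$$\mathbb E\|\hat W-W\|^2\le\frac2{C_1}\mathbb E[V_t(s)/s]+O(1/d).$$
Both $|A^*c_s(J)|$ and the operator norm of $A$ are at most $4\sqrt d$, and $s/\kappa^2\le d^3$. Hence
$$\mathbb E\|(P-I)(\hat W-W)\|^2=O(d^8N^2/m)=O(1/d).$$
Projection onto $\mathcal K$ does not increase the distance to $Y_t\in\mathcal K$. Combining these bounds with Lemma 3 and (4) gives
$$\mathbb E\|a_t-Y_t\|^2\le18I_t/C_1+O(1/d).\tag{7}$$

*The total unexplained length.* Apply Gram–Schmidt to the vectors $(a_t,d^{-1/2}e_t)\in\mathbb R^G\oplus\mathbb R^d$, and let $o_t$ be the $\mathbb R^G$ component of the $t$-th orthonormal vector. The distance of the $t$-th vector from the span of its predecessors is $(r_t(a_t)^2+1/d)^{1/2}$. This distance equals its inner product with the $t$-th orthonormal vector. With $u_t$ from Lemma 4, we get
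$$r_t(a_t)\le2|X^*o_t|+\|a_t-Xu_t\|+d^{-1/2}.$$
Bessel's inequality gives $\sum_t|X^*o_t|^2\le\operatorname{tr}(XX^*)\le4$. Therefore
$$\sum_tr_t(a_t)^2\le51+3\sum_t\|a_t-Xu_t\|^2.\tag{8}$$

Now use $r_t(Y_t)\le r_t(a_t)+\|a_t-Y_t\|$ in Lemma 3, and apply (8), Lemma 4 and (7):
$$\sum_{t=1}^dI_t\le O(1)+56\sum_{t=1}^d\mathbb E\|a_t-Y_t\|^2\le O(1)+\frac{1008}{C_1}\sum_{t=1}^dI_t .$$
Since $1008/C_1<1/2$, we have $\sum_tI_t=O(1)$.

Setting a new feature replaces a pure-noise coordinate of $Z$ by an additional observation, which cannot increase $V(N)$. The final $V(N)$ is thus at most every $V_t(N)$. Averaging (5) over $t$ proves the lemma. ∎

It remains to analyze Steps 3 and 4.

**The mean.** Condition on the group and the features. Given $\mathcal F_N$, the lists $J$ and $J'$ are independent. The first two terms of $U$ therefore have total mean $\mathbb E[g(J)c_N(J)]$. At coordinate $j$, the first three terms have mean $\mathbb E[g(J)-g(J_{-1})\mid J_1=j]$. The fourth term changes this to
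$$\mu_G(j)=\mathbb E[g(J)-g(J_{-1})\mid G,\ J_1=j,\ \mathcal D],$$
which does not depend on the features.

Under this conditioning, $S=S_0\cup J_{-1}$ has size $k$, and the difference equals $k\,v_j(S)$. Averaged over the groups containing $j$, the set $S$ is a uniform $k$-subset of $D\setminus j$. Thus $\Lambda\,\mathbb E\mu_G(j)=\sum_kp_k\phi_j^k$, and the estimate is unbiased.

**The variance within a group.** By (6) and Lemma 5, the first term of $U$ has second moment $O(m/d)$. The second has second moment $O(N^2)$, because $\mathbb E[c_N(J)\mid\mathcal F_N]=\bar\rho$. The third is bounded by $2N$. The fourth has second moment at most $4m\Pr(\mathcal D^c)/\Pr(\mathcal D)=O(N^2)$. The average of $md$ trials therefore has mean squared distance $O(d^{-2})$ from $\mu_G$.

**The variance due to the group.** Fix $j$, the size $m$ of its group, and $k$. With $S$ as above, put
$$F(G)=\mathbb E[k\,v_j(S)\mid G]-k\phi_j^k.$$
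Let $G'$ be a conditionally independent copy of $G$ given $S$. Since $\mathbb EF=0$ and $|k\,v_j(S)|\le1$, Cauchy–Schwarz gives
$$\mathbb EF^2=\mathbb E[k\,v_j(S)F(G)]\le\bigl(\mathbb E[F(G)F(G')]\bigr)^{1/2}.$$

Given $S$, the set $G\setminus j$ consists of $N-1$ uniform points of $S$ and $m-N$ uniform points outside $S\cup j$. So $G\setminus j$ and $G'\setminus j$ intersect with probability at most
$$\frac{N^2}k+\frac{m^2}{n-1-k}=O(d^{-10}).$$
For two fully independent groups containing $j$, this probability is also $O(d^{-10})$. Conditional on disjointness, both pairs are uniform, by permutation invariance. Their laws are therefore within $O(d^{-10})$ in total variation.

It follows that $\mathbb E[F(G)F(G')]=O(d^{-10})$ and $\mathbb EF^2=O(d^{-5})$. By Jensen's inequality over $k$, $\operatorname{Var}\mu_G(j)=O(d^{-5})$.

Together, the two variance bounds give error $O(\Lambda/d)$. Each group uses $O(md)$ queries, for a total of $O(nd)$. ∎

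### Proof of Theorem 2

We use Theorem 4 of Taylor, Hendrickx and Glineur (2017), with strong convexity $1/3$ and smoothness $2$. It states that finitely many triples $(w_i,g_i,R_i)$ are the points, gradients and values of a $\frac13$-strongly convex, 2-smooth function on Euclidean space if and only if, for all $i,j$,
$$R_i-R_j-g_j\cdot(w_i-w_j)\ge\frac35\left(\frac{|g_i-g_j|^2}{2}+\frac{|w_i-w_j|^2}{3}-\frac{(g_i-g_j)\cdot(w_i-w_j)}{3}\right).$$

Put $m_S=\bar z_S/2$ and $t_S=v_0(S)/4+|m_S|^2/2$. Then $|t_S-t_T|\le|m_S-m_T|$. For each nonempty $S$, prescribe the point $w_S=(m_S,t_S)$, the gradient $(m_S,0)$ and the value $|m_S|^2/2$.

For the pair $S,T$, the left side of the condition is $\frac12|m_S-m_T|^2$. The right side is $\frac3{10}|m_S-m_T|^2+\frac15|t_S-t_T|^2$, which is no larger. Hence an interpolating function $R$ exists.

Define $\ell(w,z)=R(w)-w\cdot z$. Use the training points $(z_j/2,0)$ and the test point $(0,1)$. Let $\mathcal H$ be the ball of radius 2 around $w_D$. It contains every $w_S$, and all the losses are 6-Lipschitz on it.

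The training gradient for $S$ vanishes at $w_S$, so $w_S$ is the trained model. Its test loss is $|m_S|^2/2-t_S=-v_0(S)/4$. Here $L^2/\lambda=108$, so the utility is $\gamma v_0/432$. Rescaling gives any $L$ and $\lambda$, and preserves the ratio 6 between smoothness and strong convexity. ∎

### Proof of Theorem 3

**The games.** Let $M=4q$ and $\theta\in[-1,1]^{n\times M}$. Let $u_k$ be $M\ln(k/B_L)/H$ truncated to $[0,M]$, and define
$$t(k)=\max(1,\lceil u_k\rceil),\qquad \omega_k=\operatorname{dist}(u_k,\mathbb Z),\qquad \beta_k=\frac{101}{\sqrt{kM}}.$$
Let $\operatorname{clip}(x,\beta)$ be the point of $[-\beta,\beta]$ nearest to $x$. For $|S|=k$, set
$$v_\theta(S)=\omega_k\operatorname{clip}\Bigl(\frac1{k\sqrt M}\sum_{j\in S}\theta_{j,t(k)},\ \beta_k\Bigr).$$
This vanishes unless $B_L<k<B_U$.

**Lemma 6.** *Let $z_j=(\theta_{j,\cdot}/\sqrt M,\ e_j)/\sqrt2\in\mathbb R^{M+n}$. Then $|z_j|\le1$ and*
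$$|v_\theta(S)-v_\theta(T)|\le O(1+1/H)\,|\bar z_S-\bar z_T|.$$

*Proof.* Let $k=|S|\le l=|T|$ and $\eta=1-k/l$. The last $n$ coordinates give
$$2|\bar z_S-\bar z_T|^2\ge\frac1k+\frac1l-\frac{2|S\cap T|}{kl}\ge\frac\eta k.$$
If $\eta\ge1/M$, the two utilities differ by at most $\beta_k\le101\sqrt{\eta/k}$.

Otherwise, $|u_k-u_l|\le2M\eta/H\le2\sqrt{M\eta}/H$, so
$$\beta_k|u_k-u_l|\le(202/H)\sqrt{\eta/k}.$$
If $t(k)\ne t(l)$, an integer lies between $u_k$ and $u_l$. Then $\omega_k+\omega_l\le|u_k-u_l|$, and the claim follows.

If $t(k)=t(l)$, we use that clipping is 1-Lipschitz in each argument. The utilities then differ by at most
$$\beta_k|u_k-u_l|+\sqrt2\,|\bar z_S-\bar z_T|+(\beta_k-\beta_l),$$
and $\beta_k-\beta_l\le101\sqrt{\eta/k}$. ∎

By Theorem 2, it suffices to prove error $\Omega(H/q)$ for the games $v_\theta$. Draw the entries of $\theta$ independently with density $\cos^2(\pi x/2)$ on $[-1,1]$. We bound the mean squared error under this prior, so we may assume that the algorithm is deterministic.

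**The target.** For a uniform $k$-subset $S$, put
$$\psi_j^k=\mathbb E[v_\theta(S)\mid j\in S]-\mathbb E[v_\theta(S)\mid j\notin S].$$
Regrouping by coalition size gives
$$\sum_kp_k\phi^k=\sum_{t=1}^M\Psi_t,\qquad \Psi_t=\sum_{\substack{B_L<k<B_U\\ t(k)=t}}\psi^k.$$
The vector $\Psi_t$ depends only on column $t$ of $\theta$, which we write as $\theta^t$. We show that it is close to a multiple of this column.

We have $\psi_j^k=\mathbb E[v_\theta(T\cup j)-v_\theta(T\cup i)]$, where $T$ is a uniform $(k-1)$-subset of $D\setminus j$ and $i$ is uniform outside $T\cup j$. Neither term is clipped when $|\sum_{r\in T}\theta_{rt}|\le100\sqrt k$. Hence, with $t=t(k)$,
$$\psi_j^k=\frac{\omega_k}{k\sqrt M}(\theta_{jt}+\epsilon_{jk}),\qquad |\epsilon_{jk}|\le\Bigl|\frac1{n-1}\sum_{i\ne j}\theta_{it}\Bigr|+2\Pr_T\Bigl(\Bigl|\sum_{r\in T}\theta_{rt}\Bigr|>100\sqrt k\Bigr).$$
By Chebyshev's inequality, $(\mathbb E\epsilon_{jk}^2)^{1/2}\le(n-1)^{-1/2}+0.02\le0.03$. Put $\mu_t=M^{-1/2}\sum_{t(k)=t}\omega_k/k$. The triangle inequality gives
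$$\bigl(\mathbb E\|\Psi_t-\mu_t\theta^t\|^2\bigr)^{1/2}\le0.03\,\mu_t.\tag{9}$$
The layers with $u_k\in[t-\frac34,t-\frac14]$ have $\omega_k\ge\frac14$. Since $B_LH\ge4M$,
$$\mu_t\ge\frac1{4\sqrt M}\Bigl(\frac H{2M}-\frac1{B_L}\Bigr)\ge\frac H{16M^{3/2}}.\tag{10}$$

**What queries reveal.** Strengthen the oracle so that a query $S$ returns $\sum_{j\in S}\theta_{j,t(|S|)}$. Let $Q_t$ count the queries that measure column $t$. Since $\sum_tQ_t\le nM/4$, at least $M/2$ columns have $\mathbb EQ_t\le n/2$.

**Lemma 7.** *If $\mathbb EQ_t\le n/2$, every estimate $\hat\theta$ of $\theta^t$ from the transcript has error at least $1/(2\pi)$.*

*Proof.* We may assume that $\hat\theta\in[-1,1]^n$. Let $\chi$ be the gradient of the log density of $\theta^t$. Its coordinates are $-\pi\tan(\pi\theta_{jt}/2)$, so $\mathbb E|\chi|^2=\pi^2n$.

There are finitely many possible sequences of queried coalitions. Fix one, and let $E$ be the event that it occurs. Let $\Pi$ project onto the orthogonal complement of its measurements of column $t$. Moving $\theta^t$ along a unit vector $e$ in the range of $\Pi$ preserves $E$, and on $E$ it preserves the transcript.

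The prior density vanishes on the boundary of the cube. Integration by parts along $e$ therefore gives
$$\mathbb E\bigl[1_E\,((\theta^t-\hat\theta)\cdot e)(\chi\cdot e)\bigr]=-\Pr(E).$$
Sum over an orthonormal basis of the range, and then over all query sequences. Cauchy–Schwarz gives
$$\frac n2\le\mathbb E\operatorname{rank}\Pi=-\mathbb E[(\theta^t-\hat\theta)\cdot\Pi\chi]\le\bigl(\mathbb E|\theta^t-\hat\theta|^2\bigr)^{1/2}\pi\sqrt n .$$
Dividing by $\pi n$ proves the claim. ∎

For a fixed query sequence, the event that it occurs is determined by its measurements, and each measurement involves one column. The columns are therefore independent given the transcript. It follows that the least mean squared error for $\sum_t\Psi_t$ is the sum of the least mean squared errors for the $\Psi_t$.

By (9) and Lemma 7, at least $M/2$ of these terms are at least $\mu_t^2(1/(2\pi)-0.03)^2\ge\mu_t^2/64$. By (10), their sum is $\Omega(H^2/M^2)=\Omega(H^2/q^2)$. ∎

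### Proof of Theorem 4

The δ-Shapley weights have $\Lambda=O(1/n)$. Take $d=\lfloor cq\rfloor$, with $c>0$ small enough that Theorem 1 covers the band and uses at most $nq$ queries. This gives error $O(\gamma/(nq))$.

If $d$ is below the constant in Theorem 1, then $q=O(1)$. In that case we output zero, which has error at most $\gamma\Lambda$.

For the lower bound, apply Theorem 3 with $H=\ln(\alpha_2/\alpha_1)+o(1)$, and divide by $B_U-B_L+1\le n$. ∎

### Proof of Theorem 5

Take $\gamma=1$ and consider the target $n\varphi=\sum_k\phi^k$.

**Upper bound.** For bounded $q$, output zero. Otherwise, let $d=\lfloor cq\rfloor$ for a small constant $c$. Fix a large constant $i_0$ such that $i^{400}\le2^i$ for all $i\ge i_0$. We estimate three sets of layers independently and without bias.

1. The layers $k<2^{i_0}$ and $k>n/2$ have $\Lambda=O(1)$. Layer sampling with $d$ samples per point gives error $O(d^{-1/2})$.

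2. Among the other layers, those with $k\ge d^{100}$ have $\Lambda=O(\log n)$. Theorem 1 gives error $O(\log n/d)$.

3. Split the remaining layers into dyadic blocks $[2^i,2^{i+1})$ with $i_0\le i\le100\log_2d$. On block $i$, average $\lceil d/i^6\rceil$ independent runs of Theorem 1 with parameter $i^4$. The mean squared errors sum to
$$\sum_iO\bigl(i^{-8}\cdot i^6/d\bigr)=O(1/d),$$
and the queries sum to $O\bigl(n\sum_i(d/i^2+i^4)\bigr)=O(nd)$.

The total error is $O(\log n/q+q^{-1/2})$. The budget is met when $c$ is small enough.

**Lower bound.** For $q\le\log^2n$, Theorem 3 with $B_L=\lceil\sqrt n\rceil$ and $B_U=n-1$ gives error $\Omega(\log n/q)$. For larger $q$, the term $q^{-1/2}$ dominates. It therefore remains to prove error $\Omega(q^{-1/2})$.

Split $D$ into a left half and a right half. Partition the unordered pairs in the right half into $6q$ classes, each of size at least $n^2/(60q)$. This is possible for $q\le n$ and large $n$. Draw an independent uniform sign $\sigma_{it}$ for each left point $i$ and each class $t$.

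Set $v_0(S)=\sigma_{it}$ if $S$ consists of a left point $i$ and a pair in class $t$, and set $v_0(S)=0$ otherwise. Take $z_j=e_j$. The mean vector of a triple is at distance at least $1/\sqrt{12}$ from that of every other nonempty coalition. Theorem 2 therefore realizes a constant multiple of $v_0$.

For this game, $n\varphi_i$ is the mean utility of the triples containing $i$, minus that of the triples not containing $i$. It is linear in the signs, and the coefficient of $\sigma_{it}$ is at least $1/(30q)$.

There are at least $2nq$ signs, and each query reveals at most one. At least $nq$ signs thus remain independent and uniform given the transcript. The mean squared error is at least
$$\frac1n\cdot nq\cdot\frac1{(30q)^2}=\frac1{900q},$$
which completes the proof. ∎
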